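\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Zcal}{\mathcal{Z}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Universality in deep neural networks via layerwise coupling]{Universality in Deep Neural Networks:\\ A short proof via layerwise coupling}
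\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the bounds of Giovagnini, Kotitsas and Romito on the $2$-Wasserstein distance between a deep neural network with general weights and its infinite-width Gaussian limit. We couple the network to its limit one layer at a time, following the induction used by Basteri and Trevisan for Gaussian weights. The argument covers all bounded Lipschitz activations, with or without biases, and gives a better rate with an explicit constant. We also show that a fourth moment of the output weights, which the original proof uses but the original statement omits, cannot be replaced by a moment of lower order.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

The training of a neural network usually starts from randomly drawn parameters. The law of the resulting random function is therefore one of the first objects that a mathematical theory of deep learning has to describe.

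This paper concerns fully connected networks of fixed depth with wide hidden layers. When the variance of the weights is inversely proportional to the width, the output of such a network is nearly Gaussian. Beyond the first layer, the limit depends on the law of the weights only through its variance. This is the universality of the title.

The Gaussian limit was found by Neal \cite{Nea96} for one hidden layer and extended to deep networks in \cite{Lee18,Mat18}. For Gaussian weights and widths of order $n$, Basteri and Trevisan \cite{BT24} obtained the rate $n^{-1/2}$ in the $2$-Wasserstein distance by an induction over the layers. Faster rates under non-degeneracy conditions appear in \cite{FHM25,Tre23}, and more general architectures in \cite{AMT26}.

For non-Gaussian weights, convergence of deep networks is due to Hanin \cite{Han23}. Rates were given in \cite{EMS21} for shallow networks and in \cite{BGRS24,BR25} for deep ones. Celli \cite{Cel26} reached the rate $n^{-1/2}$ in the $1$-Wasserstein, Kolmogorov and convex distances for networks with Gaussian biases. The $2$-Wasserstein distance, at one input, was treated by Giovagnini, Kotitsas and Romito \cite{GKR26}. They exchange the weights for Gaussian ones, starting from the output, and control the derivatives of the resulting high-dimensional test functions. Without biases, this takes $3\cdot2^{L-1}$ derivatives of the activation, where $L$ is the depth. They conclude with a moment expansion, a bound for conditionally Gaussian vectors, the theorem of \cite{Tre23} on Gaussian networks, and the scalar central limit theorem in $\Wcal_2$ \cite{Rio09,Bob13}.

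Our goal is to show that the last of these ingredients suffices. We insert it into the induction of \cite{BT24}, and the whole argument for the network becomes one recursive inequality. That induction is the closest earlier work, and its authors already suggested reaching non-Gaussian weights through multidimensional Wasserstein central limit theorems. At one input, the scalar theorem can be applied to each neuron separately, and no lower bound on any variance is needed. We also prove the scalar theorem, by a shortened form of the argument of Bonis \cite{Bon20}, so that no quantitative limit theorem is assumed.

Compared with \cite{GKR26}, we need only a bounded Lipschitz activation, and we make no distinction between zero and Gaussian biases. For equal widths, the bound of \cite[Theorems 2.5 and 2.6]{GKR26} has order $n^{-1/8}$. Ours has order $n^{-1/4}$ with three moments and $n^{-1/2}$ with four. One correction to those theorems is necessary. They are stated with three moments, but their proof uses a fourth moment of the output weights, and without it they fail when the last hidden layer is much narrower than the others. We prove them for all widths under the hypothesis that their proof uses, and we determine what remains true with three moments.

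\bigskip

\textbf{Section \ref{sec:setup}} contains the model and the statements, and \textbf{Section \ref{sec:idea}} explains the method. The main result, \textbf{Theorem \ref{thm:main}}, is proved in \textbf{Section \ref{sec:coupling}}. In \textbf{Section \ref{sec:weak}}, which is independent of it, we give a short proof of the weak comparison principle of \cite{GKR26}. The two appendices contain the counterexample and the proof of the scalar central limit theorem.

\section{The setup and main results}\label{sec:setup}

We keep the notation of \cite{GKR26}.

\begin{definition}\label{def:network}
Given positive integers $L,n_0,\dots,n_{L+1}$ and an activation $\sigma:\R\to\R$, the \textbf{fully connected network} with input $x\in\R^{n_0}$ has layers
\[
z^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad
z^{(\ell+1)}(x)=W^{(\ell+1)}\sigma\bigl(z^{(\ell)}(x)\bigr)+b^{(\ell+1)},\quad 1\le\ell\le L.
\]
Here $\sigma$ acts on each coordinate, the \textbf{weights} $W^{(\ell)}$ are $n_\ell\times n_{\ell-1}$ matrices, and the \textbf{biases} $b^{(\ell)}$ lie in $\R^{n_\ell}$.
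\end{definition}

All entries of all weights and biases are independent. The next two assumptions are in force throughout.

\begin{assumption}\label{ass:weights}
Fix $C_W>0$. The entries of $W^{(1)}$ have law $\Ncal(0,C_W/n_0)$. For $1\le k\le L$, the entries of $\sqrt{n_k/C_W}\,W^{(k+1)}$ have a law $\mu_k$ with mean $0$ and variance $1$, and
\[
m_k:=\int|t|^{p_k}\,d\mu_k(t)<\infty\qquad\text{for some }p_k\in(2,4].
\]
\end{assumption}

\begin{assumption}\label{ass:biases}
The entries of the biases have law $\Ncal(0,c_b)$, where $c_b\ge0$. The value $c_b=0$ gives the network with zero biases.
\end{assumption}

In \cite{GKR26} all the $\mu_k$ coincide. The infinite-width limit of layer $\ell$ is the vector $\Zcal^{(\ell)}(x)\sim\Ncal(0,K^{(\ell)}I_{n_\ell})$, where
\begin{equation}\label{eq:K}
K^{(1)}=c_b+\frac{C_W}{n_0}|x|^2,\qquad
K^{(\ell+1)}=c_b+v_\ell,\qquad
v_\ell:=C_W\,\E\bigl[\sigma(\Zcal^{(\ell)}_1(x))^2\bigr].
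\end{equation}
These variances are allowed to vanish. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\sigma$ be bounded and Lipschitz, and put $A=\sqrt{C_W}\,\|\sigma\|_\infty$ and $\kappa=\sqrt{C_W}\Lip(\sigma)$. For every input $x$ and all widths,
\[
\Wcal_2\bigl(z^{(L+1)}(x),\Zcal^{(L+1)}(x)\bigr)
\le 14A\sqrt{n_{L+1}}\;\sum_{k=1}^{L}\kappa^{L-k}\sqrt{m_k}\;n_k^{-(p_k-2)/4}.
\]
\end{theorem}

With four moments in every layer, the bound is $C\sum_k n_k^{-1/2}$. The inequality of \cite[Theorems 2.5 and 2.6]{GKR26} is a weaker consequence.

\begin{corollary}\label{cor:GKR}
Let $\sigma$ be bounded and Lipschitz, and let every $\mu_k$ have a finite third moment. Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] the law $\mu_L$ of the output weights has a finite fourth moment;
\item[(b)] $n_k\le n_L^2$ for some $k\in\{1,\dots,L-1\}$.
\end{enumerate}
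Then, with $C$ independent of $x$, of $c_b$ and of $n_0,\dots,n_L$,
\begin{equation}\label{eq:GKR}
\Wcal_2\bigl(z^{(L+1)}(x),\Zcal^{(L+1)}(x)\bigr)
\le C\biggl(\frac1{\sqrt{n_L}}+\Bigl(\sum_{k=1}^{L-1}\frac1{\sqrt{n_k}}\Bigr)^{1/4}\biggr).
\end{equation}
\end{corollary}

Condition (a) is absent from \cite[Assumption 2.2]{GKR26}, but it is used in the proof of \cite[Lemma 5.2]{GKR26}. The next example shows that some such condition is unavoidable.

\begin{proposition}\label{prop:counter}
Let $3<r<4$, $L\ge1$, $c_b\ge0$ and $x\ne0$. Take $\sigma=2+\tanh$ and $C_W=n_{L+1}=1$, so that $\sigma\in C_b^\infty(\R)$ and all $K^{(\ell)}$ are positive. There is a law $\mu$ with mean $0$, variance $1$ and finite moments of every order below $r$ such that, if all $\mu_k$ equal $\mu$, then
\[
\Wcal_2\bigl(z^{(L+1)}(x),\Zcal^{(L+1)}(x)\bigr)\ge \frac{c\,n_L^{-(r-2)/4}}{\log n_L}
\]
for some $c>0$ and all large $n_L$, uniformly in $n_1,\dots,n_{L-1}$.
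\end{proposition}

If $n_k=n_L^4$ for $1\le k<L$, the right side of \eqref{eq:GKR} is $O(n_L^{-1/2})$. Thus no moment of order below four can replace the one in (a). Taking instead $n_k=\lceil n_L^{\theta}\rceil$ with $\theta>2$, and $r$ close to $3$, shows that the exponent $2$ in (b) cannot be increased.

Finally, we recover \cite[Theorem 2.7]{GKR26}, with three derivatives at every depth. Here three moments suffice in all layers.

\begin{theorem}\label{thm:weak}
Let $\sigma\in C_b^3(\R)$ and $p_1=\dots=p_L=3$. For every $F\in C_b^3(\R^{n_{L+1}})$,
\[
\bigl|\E F(z^{(L+1)}(x))-\E F(\Zcal^{(L+1)}(x))\bigr|
\le C\,\|F\|_{C_b^3}\sum_{k=1}^L\frac1{\sqrt{n_k}},
\]
where $C$ depends only on $L,n_{L+1},\sigma,C_W,c_b$ and the $m_k$. If $c_b>0$, one may replace $\|F\|_{C_b^3}$ by $\|F\|_\infty$ for bounded measurable $F$, and by $\Lip(F)$ for Lipschitz $F$. All these bounds remain true when $\Zcal^{(L+1)}(x)$ is replaced by the output of the corresponding network with Gaussian weights.
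\end{theorem}

Taking the supremum over indicators, or over $1$-Lipschitz functions, gives \cite[Corollary 2.8]{GKR26}.

\begin{corollary}
Under the hypotheses of \textbf{Theorem \ref{thm:weak}}, with $c_b>0$, the total variation and $1$-Wasserstein distances between $z^{(L+1)}(x)$ and $\Zcal^{(L+1)}(x)$ are at most $C\sum_{k=1}^Ln_k^{-1/2}$.
\end{corollary}

\subsection{Frequently used notation}
The input $x$ is fixed and is omitted from now on.
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, and $\|X\|_2=(\E|X|^2)^{1/2}$.
\item $N$ is a standard real Gaussian variable, with distribution function $\Phi$ and density $\varphi$.
\item $\Wcal_2(X,Y)$ is the minimum of $\|X-Y\|_2$ over all couplings of the two laws. On the real line it equals the $L^2(0,1)$ distance between their quantile functions.
\item $\|F\|_{C_b^3}$ is the largest supremum norm of a partial derivative of $F$ of order $0$ to $3$.
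\end{itemize}

\section{Idea of the proof}\label{sec:idea}

The only limit theorem behind \textbf{Theorem \ref{thm:main}} concerns sums of independent real variables.

\begin{proposition}\label{prop:clt}
Let $2<p\le4$, and let $S=X_1+\dots+X_n$ be a sum of independent centered real variables with finite moments of order $p$. If $v=\E S^2>0$, then
\[
\Wcal_2(S,\sqrt v\,N)\le13\Bigl(v^{1-p/2}\sum_{i=1}^n\E|X_i|^p\Bigr)^{1/2}.
\]
\end{proposition}

We claim no novelty for this statement. Up to the constant, the case $p=4$ is due to Rio \cite{Rio09}. See \cite{Bob13} for another proof, \cite{Bon20} for bounds with fewer moments, and \cite{FSWW26} for sharp multivariate bounds. A complete proof is in \textbf{Appendix \ref{app:clt}}.

Let $W,b$ be the parameters of layer $\ell+1$. As in \cite{BT24}, we feed this layer the limit $\Zcal^{(\ell)}$ in place of $z^{(\ell)}$, and compare the three vectors
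\[
z^{(\ell+1)}=W\sigma(z^{(\ell)})+b,\qquad W\sigma(\Zcal^{(\ell)})+b,\qquad \Zcal^{(\ell+1)}.
\]
The first two share the matrix $W$. Their mean square distance involves only the first two moments of $W$, so the law of the weights plays no role. Given $\Zcal^{(\ell)}$, the coordinates of the second vector are independent scalar sums, and \textbf{Proposition \ref{prop:clt}} couples each of them to a Gaussian. Their common conditional variance is an average of independent variables, so it concentrates.

The squared errors add over the coordinates. The error \emph{per neuron},
\begin{equation}\label{eq:D}
D_\ell:=\frac{1}{\sqrt{n_\ell}}\,\Wcal_2\bigl(z^{(\ell)},\Zcal^{(\ell)}\bigr),
\end{equation}
therefore obeys a linear recursion in which no ratio of widths appears.

\section{Layerwise coupling}\label{sec:coupling}

We first treat one layer with independent inputs.

\begin{lemma}\label{lem:layer}
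Let $a\in\R^n$ be a random vector with independent coordinates satisfying $|a_j|\le A/\sqrt n$, and put $v=\E|a|^2$. Let $w$ be a $d\times n$ matrix, independent of $a$, whose entries are i.i.d.\ with mean $0$, variance $1$ and $m=\E|w_{11}|^p<\infty$, where $2<p\le4$. Then
\[
\Wcal_2\bigl(wa,\Ncal(0,vI_d)\bigr)\le14A\sqrt{dm}\;n^{-(p-2)/4}.
\]
\end{lemma}

\begin{proof}
If $v=0$, both laws are the point mass at $0$, so let $v>0$. Given $a$, the coordinates of $wa$ are i.i.d.\ with variance $|a|^2$. Let $Q_a$ be their conditional quantile function. Take standard Gaussians $N_1,\dots,N_d$, independent of each other and of $a$. Then $(Q_a(\Phi(N_i)))_{i\le d}$ has the law of $wa$. Comparing it with $(\sqrt v\,N_i)_{i\le d}$ gives
\begin{equation}\label{eq:split}
\frac1{\sqrt d}\,\Wcal_2\bigl(wa,\Ncal(0,vI_d)\bigr)
\le\bigl\|Q_a(\Phi(N_1))-|a|N_1\bigr\|_2+\bigl\||a|-\sqrt v\bigr\|_2 .
\end{equation}
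Given $a$, the pair in the first term is a quantile coupling, hence optimal. Its cost is zero if $a=0$. Otherwise, \textbf{Proposition \ref{prop:clt}} bounds its conditional mean square by $13^2m$ times
\begin{equation}\label{eq:lyap}
|a|^{2-p}\sum_j|a_j|^p\le|a|^{4-p}\Bigl(\frac A{\sqrt n}\Bigr)^{p-2}\le A^2n^{-(p-2)/2},
\end{equation}
where we used $|a|\le A$. For the second term, the independence of the $a_j$ gives
\begin{equation}\label{eq:lln}
\E\bigl(|a|-\sqrt v\bigr)^2\le\frac{\Var(|a|^2)}{v}\le\frac1v\sum_j\E a_j^4\le\frac{A^2}{n}.
\end{equation}
So \eqref{eq:split} is at most $13A\sqrt m\,n^{-(p-2)/4}+An^{-1/2}$. The claim follows because $m\ge1$ and $p\le4$.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:main}}]
Fix $1\le\ell\le L$. Couple $z^{(\ell)}$ and $\Zcal^{(\ell)}$ optimally, and take $W=W^{(\ell+1)}$ and $b=b^{(\ell+1)}$ independent of this pair. For a fixed vector $y$ we have $\E|Wy|^2=C_W\,n_{\ell+1}|y|^2/n_\ell$. With $D_\ell$ as in \eqref{eq:D}, it follows that
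\[
\Wcal_2\bigl(z^{(\ell+1)},\,W\sigma(\Zcal^{(\ell)})+b\bigr)
\le\bigl\|W\bigl(\sigma(z^{(\ell)})-\sigma(\Zcal^{(\ell)})\bigr)\bigr\|_2
\le\sqrt{n_{\ell+1}}\;\kappa D_\ell .
\]
Next apply \textbf{Lemma \ref{lem:layer}} to $a=\sqrt{C_W/n_\ell}\,\sigma(\Zcal^{(\ell)})$ and $w=\sqrt{n_\ell/C_W}\,W$, for which $v=v_\ell$. Adding the same independent bias to both vectors does not increase their distance, and by \eqref{eq:K} it turns $\Ncal(0,v_\ell I)$ into the law of $\Zcal^{(\ell+1)}$. Hence
\[
\Wcal_2\bigl(W\sigma(\Zcal^{(\ell)})+b,\,\Zcal^{(\ell+1)}\bigr)
\le14A\sqrt{n_{\ell+1}m_\ell}\;n_\ell^{-(p_\ell-2)/4}.
\]
By the triangle inequality,
\[
D_{\ell+1}\le\kappa D_\ell+14A\sqrt{m_\ell}\;n_\ell^{-(p_\ell-2)/4}.
\]
The first layer has exactly the law of $\Zcal^{(1)}$, so $D_1=0$. Iterating gives the theorem.
\end{proof}

\begin{proof}[Proof of \textbf{Corollary \ref{cor:GKR}}]
Take $p_k=3$ for $k<L$. For these $k$,
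\[
n_k^{-1/4}\le n_k^{-1/8}\le\Bigl(\sum_{j=1}^{L-1}n_j^{-1/2}\Bigr)^{1/4}.
\]
In case (a), take $p_L=4$, which produces the term $n_L^{-1/2}$. In case (b), take $p_L=3$ and use $n_L^{-1/4}\le n_k^{-1/8}$.
\end{proof}

\begin{remark}
Boundedness of $\sigma$ enters only through \eqref{eq:lyap} and \eqref{eq:lln}. The bounds obtained there do not involve $v$. This is why the constant is uniform in $x$ and $c_b$, even when the limiting variances tend to zero.
\end{remark}

\section{Proof of \textbf{Theorem \ref{thm:weak}}}\label{sec:weak}

We again move forward through the network, now following only the conditional variance of one neuron. Such empirical averages are central in \cite{Han23}, and a related recursion for the conditional $1$-Wasserstein distance appears in \cite[Remark 9 and Section 6.7]{Cel26}. Below, $C$ denotes constants with the dependence stated in the theorem.

Let $a\in\R^n$ and $v\ge0$ be fixed, and let $w_1,\dots,w_n$ be i.i.d.\ with mean $0$, variance $1$ and $m=\E|w_1|^3$. If $h\in C^3(\R)$ has bounded second and third derivatives, then
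\begin{equation}\label{eq:lindeberg}
\Bigl|\E h\Bigl(\sum_ja_jw_j\Bigr)-\E h(\sqrt v\,N)\Bigr|
\le\frac{m+2}{6}\|h'''\|_\infty\sum_j|a_j|^3+\frac12\|h''\|_\infty\bigl||a|^2-v\bigr|.
\end{equation}
This is Lindeberg's scalar estimate. To prove it, replace the $w_j$ one at a time by independent standard Gaussians. The Taylor terms of order at most two have equal means, and since $\E|N|^3\le2$, the remainders add up to at most the first term. It remains to compare $|a|N$ with $\sqrt v\,N$. In law, one of them is the other plus an independent centered Gaussian of variance $\bigl||a|^2-v\bigr|$, so a further Taylor expansion gives the second term.

\begin{proof}[Proof of \textbf{Theorem \ref{thm:weak}}]
With $A=\sqrt{C_W}\|\sigma\|_\infty$ as before, put
\[
q_\ell=\frac{C_W}{n_\ell}\,|\sigma(z^{(\ell)})|^2,\qquad
\varepsilon_\ell=\frac1{\sqrt{n_\ell}}+|q_\ell-v_\ell|,\qquad
T^{(\ell)}=W^{(\ell+1)}\sigma(z^{(\ell)}).
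\]
Given $z^{(\ell)}$, the coordinates of $T^{(\ell)}$ are i.i.d. Apply \eqref{eq:lindeberg} with $a=\sqrt{C_W/n_\ell}\,\sigma(z^{(\ell)})$. Since $|a|^2=q_\ell$ and $\sum_j|a_j|^3\le A^3/\sqrt{n_\ell}$, we get
\begin{equation}\label{eq:neuron}
\bigl|\E[h(T^{(\ell)}_i)\mid z^{(\ell)}]-\E h(\sqrt{v_\ell}\,N)\bigr|
\le C\bigl(\|h''\|_\infty+\|h'''\|_\infty\bigr)\varepsilon_\ell .
\end{equation}

For $\ell<L$, choose $h(y)=C_W\E[\sigma(y+\sqrt{c_b}\,N)^2]$. This function is in $C_b^3(\R)$, and $\E h(\sqrt{v_\ell}\,N)=v_{\ell+1}$. Given $z^{(\ell)}$, the variable $q_{\ell+1}$ is the average of $n_{\ell+1}$ i.i.d.\ variables with values in $[0,A^2]$ and mean $\E[h(T_1^{(\ell)})\mid z^{(\ell)}]$. Its conditional standard deviation is at most $A^2/\sqrt{n_{\ell+1}}$, so \eqref{eq:neuron} yields
\[
\E\varepsilon_{\ell+1}\le\frac{1+A^2}{\sqrt{n_{\ell+1}}}+C\,\E\varepsilon_\ell .
\]
Likewise $\E\varepsilon_1\le(1+A^2)/\sqrt{n_1}$, because $q_1$ is an i.i.d.\ average with mean $v_1$. Hence $\E\varepsilon_L\le C\sum_{k=1}^Ln_k^{-1/2}$.

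Now let $\bar F(y)=\E F(y+b^{(L+1)})$. Given $z^{(L)}$, replace the coordinates of $T^{(L)}$ one at a time by independent $\Ncal(0,v_L)$ variables. At each step apply \eqref{eq:neuron} to $\bar F$ with the other coordinates frozen. This gives
\[
\bigl|\E F(z^{(L+1)})-\E F(\Zcal^{(L+1)})\bigr|
\le C\,\E\varepsilon_L\sum_{i=1}^{n_{L+1}}\bigl(\|\partial_i^2\bar F\|_\infty+\|\partial_i^3\bar F\|_\infty\bigr).
\]
If $F\in C_b^3$, each norm on the right is at most $\|F\|_{C_b^3}$. If $c_b>0$, then $\bar F$ is the convolution of $F$ with a Gaussian density $\gamma$. It is thus smooth, and for $j=2,3$ the norm $\|\partial_i^j\bar F\|_\infty$ is bounded both by $\|F\|_\infty\|\partial_i^j\gamma\|_{L^1}$ and by $\Lip(F)\|\partial_i^{j-1}\gamma\|_{L^1}$.

Finally, these bounds apply also to the network with Gaussian weights, which has the same limit. The triangle inequality gives the last assertion.
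\end{proof}

\appendix

\section{A counterexample with three moments}\label{app:counter}

One large output weight is enough to spoil the rate. For lower bounds of this kind for i.i.d.\ sums, see \cite[Section 5]{Rio09}. We use L\'evy's inequality \cite[Proposition 2.3]{LT91}: independent symmetric real variables $X_j$ satisfy $\Prob(\max_j|X_j|>u)\le2\,\Prob(|\sum_jX_j|>u)$ for all $u>0$.

\begin{proof}[Proof of \textbf{Proposition \ref{prop:counter}}]
Let $\mu$ be the law of a symmetric variable $w$ with $\Prob(|w|>u)=(u_0/u)^r$ for $u\ge u_0:=\sqrt{(r-2)/r}$. It has variance $1$ and finite moments of all orders below $r$.

Put $n=n_L$ and $t=\log n$. Given $z^{(L)}$, the output is the sum of the independent symmetric variables $b^{(L+1)}$ and $a_jw_j$, $1\le j\le n$, where $w_j\sim\mu$ and $a_j=\sigma(z_j^{(L)})/\sqrt n\ge1/\sqrt n$. Since $n\,\Prob(|w|>2t\sqrt n)\to0$, L\'evy's inequality gives, for large $n$,
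\[
\Prob\bigl(|z^{(L+1)}|>2t\bigr)\ge\frac12\,\Prob\Bigl(\max_j|w_j|>2t\sqrt n\Bigr)\ge\frac n4\Bigl(\frac{u_0}{2t\sqrt n}\Bigr)^r.
\]
The function $f(y)=(|y|-t)_+$ is $1$-Lipschitz and exceeds $t$ when $|y|>2t$. Therefore
\[
\Wcal_2\bigl(z^{(L+1)},\Zcal^{(L+1)}\bigr)
\ge\|f(z^{(L+1)})\|_2-\|f(\Zcal^{(L+1)})\|_2
\ge c\,n^{-(r-2)/4}\,t^{1-r/2}-Ce^{-c't^2},
\]
with positive constants independent of the hidden widths. The last term decays faster than every power of $n$, and $t^{1-r/2}\ge1/t$. The claim follows.
\end{proof}

\section{Proof of \textbf{Proposition \ref{prop:clt}}}\label{app:clt}

The strategy is that of Bonis \cite{Bon20}: bound the speed of the Gaussian interpolation by means of a truncated exchangeable pair. Step 1 is the one-dimensional case of an inequality of Otto and Villani \cite{OV00}. Step 2 is Bonis's exchangeability identity with its Hermite series summed. In this form, no series estimate or approximation argument is needed.

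\begin{proof}[Proof of \textbf{Proposition \ref{prop:clt}}]
By scaling, assume $v=1$. Let $(X_i')$ be an independent copy of $(X_i)$, let $N$ be independent of both, and put
\[
\beta^2=\sum_i\E|X_i'-X_i|^p\le16\sum_i\E|X_i|^p,\qquad
Y_s=\frac{S+sN}{\sqrt{1+s^2}}\quad(s>0).
\]

\emph{Step 1: the speed of the interpolation.}
We have $\Prob(Y_s\le y)=\E\Phi(\eta)$, where
\[
\eta=\frac{y\sqrt{1+s^2}-S}{s},\qquad
\partial_y\eta=\frac{\sqrt{1+s^2}}{s},\qquad
\partial_s\eta=-\frac{\eta-sS}{s(1+s^2)}.
\]
This distribution function is $C^1$ in $(s,y)$, with positive derivative in $y$. Let $y=Q_s(u)$ be its $u$-quantile. Implicit differentiation and Bayes' formula give
\[
(1+s^2)^{3/2}\,\partial_sQ_s(u)=\frac{\E[(\eta-sS)\varphi(\eta)]}{\E\varphi(\eta)}=\E[N-sS\mid Y_s=y].
\]
Integrate from $s=\beta$ and take $L^2(0,1)$ norms. Since $\|S-Y_\beta\|_2^2=2-2(1+\beta^2)^{-1/2}\le\beta^2$, and $Y_s\to N$ in $L^2$ as $s\to\infty$, we obtain
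\begin{equation}\label{eq:speed}
\Wcal_2(S,N)\le\beta+\int_\beta^\infty\frac{\|\E[N-sS\mid Y_s]\|_2}{(1+s^2)^{3/2}}\,ds .
\end{equation}

\emph{Step 2: an exchange identity.}
Fix $s$ and put
\[
U_i=\frac{X_i'-X_i}{s},\qquad I_i=\mathbf 1_{\{|U_i|\le1\}},\qquad M(u)=e^{uN-u^2/2}.
\]
Weighting by $M(u)$ shifts $N$ by $u$. So, for bounded measurable $g$,
\[
\E\bigl[U_iI_i(1+M(U_i))\,g(S+sN)\bigr]
=\E\bigl[U_iI_i\bigl(g(S+sN)+g(S+X_i'-X_i+sN)\bigr)\bigr]=0,
\]
because exchanging $X_i$ and $X_i'$ changes the sign of the last integrand. Moreover, $\E[\sum_iU_i\mid S,N]=-S/s$ and $\sum_i\E U_i^2=2/s^2$. These three facts give
\begin{equation}\label{eq:xi}
\E[N-sS\mid Y_s]=s^2\,\E\Bigl[\sum_i\xi_i\Bigm|Y_s\Bigr],\qquad
\xi_i:=\tfrac12N\,\E U_i^2+U_i-\tfrac12U_iI_i\bigl(1+M(U_i)\bigr).
\end{equation}

\emph{Step 3: a variance computation.}
Write the odd part of $M$ as $\frac12(M(u)-M(-u))=uN+R(u)$. From $\E[M(u)M(u')]=e^{uu'}$ and $\E[NM(u)]=u$ we get, for $|u|\le1$,
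\begin{equation}\label{eq:M}
\E(M(u)-1)^2=e^{u^2}-1\le2u^2,\qquad \E R(u)^2=\sinh(u^2)-u^2\le u^6 .
\end{equation}
Let $\lambda_i=\E\min(U_i^2,U_i^4)\le\E|U_i|^p$, so that $\sum_i\lambda_i\le\beta^2s^{-p}$. We have
\[
\xi_i-\tfrac12N\,\E U_i^2=U_i(1-I_i)-\tfrac12U_iI_i\bigl(M(U_i)-1\bigr).
\]
By \eqref{eq:M}, the right side has second moment at most $\lambda_i$. Hence $\E\Var(\xi_i\mid N)\le\lambda_i$. Since $U_i$ is symmetric and independent of $N$, the same formula gives
\[
2\,\E[\xi_i\mid N]=N\,\E[U_i^2(1-I_i)]-\E[U_iI_iR(U_i)\mid N].
\]
By Minkowski's inequality and \eqref{eq:M}, this has $L^2$ norm at most $\E[U_i^2(1-I_i)]+\E[U_i^4I_i]=\lambda_i$. The $\xi_i$ are independent given $N$, so
\begin{equation}\label{eq:sumxi}
\Bigl\|\sum_i\xi_i\Bigr\|_2\le\Bigl(\sum_i\lambda_i\Bigr)^{1/2}+\frac12\sum_i\lambda_i\le\beta s^{-p/2}+\frac12\beta^2s^{-p}.
\end{equation}

Insert \eqref{eq:xi} and \eqref{eq:sumxi} into \eqref{eq:speed}. Conditional expectation contracts $L^2$, and $s^{4-p}\le1+s^2$. Therefore
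\[
\Wcal_2(S,N)\le\beta+\int_\beta^\infty\Bigl(\frac{\beta}{1+s^2}+\frac{\beta^2}{2s^2}\Bigr)ds
\le\frac{3+\pi}{2}\,\beta\le13\Bigl(\sum_i\E|X_i|^p\Bigr)^{1/2}.\qedhere
\]
\end{proof}

\end{document}
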